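# Certified Transportability via Screening Width

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal query cannot be transported exactly, or no target data exist, it can still be bounded by declaring how far each mechanism of a trusted source model may shift. Felekis et al. (2026) develop such certificates for linear models. We determine when near-sharp certificates can be computed in nonparametric acyclic models. We allow latent variables, and assume that the source model is known and that each shifted mechanism has its own likelihood-ratio budget.

The answer depends on one integer read from the selection diagram, its *screening width* $\omega$. On general state spaces, the transport error agrees with an explicit expansion of order $\omega$, up to a relative error that depends only on $\omega$ and the total budget. In no diagram does a lower order suffice.

We then classify all fixed diagrams, taking the budgets and finite probability tables of unrestricted size as input. At width one, the sharp interval is computable in polynomial time. At width two it is NP-hard, but a semidefinite program certifies it within a constant factor. At width three or more, every constant factor is NP-hard. For the model-level error, measured in total variation on one outcome node, the threshold comes a step earlier: unless P = NP, a constant factor is achievable exactly at width one.

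## 1. Introduction

A cardiovascular drug has been studied in detail in one health system and is about to be prescribed in another. It acts through blood pressure, lipid levels and kidney function, and each of these responses may differ slightly in the new population. An analyst can perturb the three mechanisms one at a time, or in pairs, and find that the estimated benefit barely moves. Does it follow that the benefit survives a simultaneous shift? If not, can a reasonably tight guarantee be computed at all?

Classical transportability decides whether a target query is identified, and does so completely from the selection diagram (Bareinboim and Pearl, 2013; Pearl and Bareinboim, 2014). Partial transportability bounds a query by optimising over all compatible models (Jalaldoust et al., 2024), and Bellot (2026) gives a graphical criterion for a class of sharp causal bounds to reduce to a linear program. Felekis et al. (2026) instead place a metric ambiguity set around a trusted source, bound the worst-case error of a single abstraction map, and derive query intervals from that bound. Their analysis requires linear models. They name this restriction as a limitation, and leave the gap between the certificate and the true worst case to future work.

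Several lines of work bear on the nonparametric problem. Likelihood-ratio budgets are standard in sensitivity analysis (Tan, 2006), with sharp bounds available for particular structures (Frauen et al., 2023; Asiaee et al., 2026). Thams et al. (2022) approximate the effect of parametric mechanism shifts to second order. In finite state spaces, our ambiguity sets are credal networks (Cozman, 2000), for which inference is hard already on simple graphs (Mauá et al., 2014). Treating the shifted mechanisms as cooperating decision makers gives a team problem, which can be NP-hard with two members (Tsitsiklis and Athans, 1985).

The closest positive result is that *soluble* influence diagrams can be solved by backward induction (Lauritzen and Nilsson, 2001). Our screening relation is the complement of the strategic relevance relation of Koller and Milch (2003), and width one corresponds to solubility. To our knowledge, none of these works determines, diagram by diagram, how well the transport error can be approximated. We do so, with the following contributions.

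- **A graphical invariant** (Section 3). Screening is a partial order on the shifted mechanisms. Its width $\omega$ is computable in polynomial time.

- **A dimension-free expansion** (Section 4). For a known source and likelihood-ratio budgets of total size $R$, interactions among mutually unscreened mechanisms determine the transport error up to relative error $e^{\omega R}-1$. The bound does not involve the number of variables, the state spaces or the scale of the outcome.

- **An embedding theorem** (Section 5). Any $k\ge2$ mutually unscreened mechanisms, in any diagram, can simulate an arbitrary $k$-linear optimisation problem when the other budgets are zero. In particular, the order $\omega$ of the expansion cannot be lowered.

- **A complete classification** (Section 5). For every fixed diagram, with finite tables and budgets as input, we determine whether sharp or constant-factor query certificates are tractable. We do the same for constant-factor bounds on the single-outcome model-level error. The two problems separate exactly at width two, a computational counterpart of the compatibility gap of Felekis et al. (2026).

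## 2. Background

### 2.1 Structural causal models and queries

Let $\mathcal G$ be a directed acyclic graph on a finite set $V$. Latent confounders are included as nodes, so semi-Markovian models are covered. The *family* of a node $v$ is $F_v=\{v\}\cup\mathrm{PA}(v)$.

Each variable $X_v$ takes values in a standard Borel space. Its source mechanism, with private noise integrated out, is a Markov kernel $P_v(dx_v\mid x_{\mathrm{PA}(v)})$. All source mechanisms are known. The selection diagram marks a set $\mathcal K\subseteq V$ of *shifted nodes*, which may include latent ones.

A query consists of a hard intervention, a non-intervened outcome node $y$, and an integrable variable $Y=\phi(X_y)$. A function of several variables is handled by adding their deterministic common child.

We delete the intervened nodes, substitute their values into the remaining mechanisms, and keep only $y$ and its ancestors. From now on, $\mathcal G$, $V$, $\mathcal K$ and $F_v$ refer to this *reduced diagram*. Thus $y$ is a sink, and every node has a directed path to it. We write $P$ and $\mathbb E$ for the resulting source law and expectation. We assume $\mathcal K\neq\emptyset$, since otherwise the query is invariant.

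### 2.2 Mechanism ambiguity and certificates

**Definition 1 (Ambiguity set).** Given budgets $r_i\in[0,1]$, the set $\mathcal A(r)$ consists of the tuples $\theta=(\theta_i)_{i\in\mathcal K}$ of measurable functions $\theta_i(x_{F_i})$ such that
$$
|\theta_i|\le r_i,\qquad \int\theta_i(x_i,p)\,P_i(dx_i\mid p)=0\quad\text{for every parent value }p .
$$
The target $P_\theta$ has mechanism $(1+\theta_i)P_i$ at each shifted node and the source mechanism elsewhere.

We call such $\theta$ *admissible*, and write $R=\sum_i r_i$ and $r^T=\prod_{i\in T}r_i$. The target query is $Q(\theta)=\mathbb E[Y\prod_i(1+\theta_i)]$, and the source value is $Q_s=Q(0)$.

**Definition 2 (Transport errors).** The worst-case *query-level* and *model-level* errors are
$$
w=\sup_{\theta\in\mathcal A(r)}|Q(\theta)-Q_s|,\qquad
\rho=\sup_{\theta\in\mathcal A(r)}\mathrm{TV}\big(P_\theta(X_y),P(X_y)\big).
$$
A *certificate for $w$ within a factor $C$* is a number $\bar w$ with $w\le\bar w\le Cw$, and likewise for $\rho$.

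The sharp interval $[\inf_\theta Q(\theta),\sup_\theta Q(\theta)]$ contains $Q_s$, so its length lies between $w$ and $2w$. A certificate therefore gives a valid interval $Q_s\pm\bar w$ that is at most $2C$ times as long as the sharp one.

The error $\rho$ controls all bounded queries on $X_y$ at once. It also determines the value of the robust abstraction problem up to a factor of two. For any class of transport kernels $K$ containing the identity,
$$
\frac\rho2\le\inf_K\sup_{\theta\in\mathcal A(r)}\mathrm{TV}\big((PK)(X_y),P_\theta(X_y)\big)\le\rho. \tag{1}
$$
The identity gives the upper bound. The lower bound is the triangle inequality, since $\theta=0$ is admissible.

### 2.3 Results from the literature

The *moral graph* $\mathcal H$ joins two nodes whenever they belong to a common family. We use four published results.

**(F1)** Two node sets are d-separated by a third exactly when the third separates them in the moral graph of the smallest ancestral set containing all three. In that case they are conditionally independent (Lauritzen et al., 1990).

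**(F2)** A finite partial order whose largest antichain has size $\omega$ can be partitioned into $\omega$ chains (Dilworth, 1950). Such a partition can be found by bipartite matching.

**(F3)** Let $\|M\|_{\infty\to1}=\max\{\alpha^\top M\beta:\|\alpha\|_\infty,\|\beta\|_\infty\le1\}$. For rational $M$, a semidefinite program gives in polynomial time a number between $\|M\|_{\infty\to1}$ and $2\|M\|_{\infty\to1}$, by Grothendieck's inequality. Approximating this norm within some constant factor greater than one is NP-hard (Alon and Naor, 2006).

**(F4)** Consider systems of equations $x_ax_bx_c=\pm1$, each in three distinct $\pm1$-valued variables. For every $0<\eta<1/4$, it is NP-hard to distinguish systems in which a fraction $1-\eta$ can be satisfied from those in which at most a fraction $1/2+\eta$ can (Håstad, 2001).

## 3. Screening as a structural relation between mechanisms

A shift upstream of a mechanism changes the distribution of its inputs. If that is the only way the shift can affect the outcome, it merely reweights the contexts in which the later mechanism acts. Otherwise, the two shifts may interact in a way that neither reveals alone. This leads to our central question.

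> *Which shifts have to be analysed jointly, and when can that analysis be carried out?*

**Definition 3 (Screening width).** For distinct $i,j\in\mathcal K$, we say that $j$ *screens* $i$, written $i\prec j$, if every path in $\mathcal H$ from $F_i$ to $y$ meets $F_j$, endpoints included. An *antichain* is a set of shifted nodes none of which screens another. The *screening width* $\omega$ is the largest size of an antichain.

If $y$ is shifted, it screens every other shifted node. For $j\ne y$, attach a selection node $\sigma_i\to i$. Its moral neighbours are the nodes of $F_i$, so (F1) gives
$$
i\prec j\iff F_j\text{ d-separates }\sigma_i\text{ from }y. \tag{2}
$$

As an example, take $X\to M_1\to M_2\to M_3\to Y$, intervene on $X$, and let all three mediators shift. The width is one. Adding the edges $M_1\to Y$ and $M_2\to Y$ raises it to two. Adding instead a separate latent confounder between each mediator and $Y$ raises it to three. Three parallel shifted mediators also have width three. The four benchmark diagrams of Felekis et al. (2026) all have width one for the queries studied there.

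**Lemma 4 (Absorption).** The relation $\prec$ is a strict partial order. Moreover, fix $j\in\mathcal K$. Let $G$ be a bounded function of $(X_{F_i})_{i\prec j}$, and let $Z$ be an integrable function of $X_y$ and $(X_{F_i})_{i\in\mathcal K,\,i\not\prec j}$, where $i=j$ is included. Then
$$
\mathbb E[GZ]=\mathbb E\big[\mathbb E[G\mid X_{\mathrm{PA}(j)}]\,Z\big]. \tag{3}
$$

**Proof.** If $i\prec j$, a directed path from $i$ to $y$ meets $F_j$, so $i$ is a proper ancestor of $j$. Hence $\prec$ has no cycles. If $i\prec j\prec l$, every path from $F_i$ to $y$ meets $F_j$, and its remainder meets $F_l$. Hence $\prec$ is transitive.

Let $V_1$ be the component of $y$ in $\mathcal H-F_j$, taken to be empty if $j=y$. Let $V_0=V\setminus(V_1\cup F_j)$. Families are cliques, so any family meeting $V_1$ lies in $V_1\cup F_j$. Thus $Z$ depends only on the nodes in $V_1\cup F_j$. If $i\prec j$, then $F_i$ misses $V_1$, and it misses $j$ by acyclicity. Thus $G$ depends only on the nodes in $V_0\cup\mathrm{PA}(j)$.

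There is no edge of $\mathcal H$ between $V_0$ and $V_1$. Every child of $j$ lies in $V_1$, because its directed path to $y$ avoids $F_j$. Each neighbour of $j$ belongs to $F_j$ or to the family of such a child, so none lies in $V_0$. Therefore $\mathrm{PA}(j)$ separates $V_0$ from $V_1\cup\{j\}$, and (F1) gives (3). ∎

## 4. Characterising the Transport Error

Expanding the likelihood ratio gives
$$
Q(\theta)-Q_s=\sum_{\emptyset\ne T\subseteq\mathcal K}\Delta_T(\theta),\qquad
\Delta_T(\theta)=\mathbb E\Big[Y\prod_{i\in T}\theta_i\Big].
$$
A routine truncation bounds the omitted terms by a power of $R$ times $\mathbb E|Y|$. That bound can be arbitrarily larger than $w$, so it does not give a near-sharp certificate. We need a remainder controlled by the terms that are kept. Define the *antichain expansion* and its size by
$$
D(\theta)=\sum_{A\text{ a nonempty antichain}}\Delta_A(\theta),\qquad
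B=\sup_{\theta\in\mathcal A(r)}|D(\theta)| .
$$

**Theorem 5 (Antichain expansion).** In the setting of Section 2, let $\lambda=\prod_{i\in\mathcal K}(1+\omega r_i)-1$. For every admissible $\theta$,
$$
|Q(\theta)-Q_s-D(\theta)|\le\lambda B\le(e^{\omega R}-1)B .
$$

The proof groups the omitted terms so that each group is a signed average of values of $D$ at other admissible shifts.

**Proof.** By (F2), partition $\mathcal K$ into chains $S_1,\dots,S_\omega$.

*Step 1: label each term.* Let $T\neq\emptyset$, and let $A$ be the antichain of its maximal elements. It has at most one element in each chain $S_c$, which we call $j_c$. Define successively
$$
L_c=\{l\in T\setminus(L_1\cup\dots\cup L_{c-1}):\ l\prec j_c\},
$$
with $L_c=\emptyset$ if $A$ misses $S_c$. These sets partition $T\setminus A$. Call $(L_1,\dots,L_\omega)$ the *label* of $T$. All its entries are empty exactly when $T$ is an antichain.

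*Step 2: absorb the non-maximal factors.* Put
$$
g_{j,L}=\mathbb E\Big[\prod_{l\in L}\theta_l\ \Big|\ X_{\mathrm{PA}(j)}\Big],
$$
choosing a version with $|g_{j,L}|\le r^L$ everywhere. Apply Lemma 4 at each existing $j_c$, in increasing order of $c$. At stage $c$, the remaining factors whose nodes are screened by $j_c$ are exactly those indexed by $L_c$. Each factor modified earlier is still a function of the family of a node in $A$. Hence
$$
\Delta_T(\theta)=\mathbb E\Big[Y\prod_{c:\,A\cap S_c\ne\emptyset}\theta_{j_c}\,g_{j_c,L_c}\Big]. \tag{4}
$$

*Step 3: describe the terms with a given label.* Fix disjoint sets $L_1,\dots,L_\omega$ with nonempty union $L$. Let $I=\{c:L_c\ne\emptyset\}$, and set
$$
E_c=\{j\in S_c:\ l\prec j\text{ for all }l\in L_c,\ \text{ and }\ l\not\prec j\text{ for all }l\in L_{c+1}\cup\dots\cup L_\omega\}.
$$
We claim that the sets with this label are exactly the sets $A\cup L$, where $A\subseteq\bigcup_cE_c$ is an antichain meeting $S_c$ for every $c\in I$.

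Every set with this label has that form by Step 1. Conversely, take such an $A$. Each element of $L$ lies strictly below an element of $A$. Since $A$ is an antichain, it is disjoint from $L$ and is the set of maximal elements of $A\cup L$. The definition of $E_c$ then makes Step 1 return $L_1,\dots,L_\omega$ in turn.

*Step 4: sum those terms.* If $r^L=0$, they all vanish. Otherwise define
$$
\theta'_j=\theta_j\,g_{j,L_c}/r^{L_c}\quad\text{for }j\in E_c,\qquad \theta'_j=0\quad\text{for }j\in S_c\setminus E_c .
$$
The multiplier $g_{j,L_c}/r^{L_c}$ is bounded by one and depends only on the parents of $j$. Thus $\theta'$ is admissible.

Let $(\xi_c)_{c\in I}$ be independent uniform signs. Write $\xi\theta'$ for the admissible shift obtained by multiplying the components in $S_c$ by $\xi_c$, for each $c\in I$. An antichain meets each chain at most once, so (4) and Step 3 give
$$
\sum_{T\text{ with this label}}\Delta_T(\theta)
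=r^L\,\mathbb E_\xi\Big[D(\xi\theta')\prod_{c\in I}\xi_c\Big].
$$
This has absolute value at most $r^LB$.

Each node belongs to at most one of the $\omega$ entries of a label. The sum of $r^L$ over all labels with $L\neq\emptyset$ is therefore $\prod_i(1+\omega r_i)-1=\lambda$. ∎

For small total budget, Theorem 5 identifies both endpoints of the sharp interval, up to a small fraction of its length. A two-sided comparison holds for all budgets.

**Corollary 6.** For all budgets,
$$
w\le(1+\lambda)B\le e^{\omega R}B,\qquad B\le2\max\{1,3\omega R\}^{\omega}\,w .
$$

**Proof.** The first claim is immediate. An affine function $f$ satisfies
$$
f(x/t)=\tfrac{1+1/t}{2}f(x)+\tfrac{1-1/t}{2}f(-x),
$$
and for $0<t\le1$ the absolute values of the two weights sum to $1/t$. The function $D$ is affine in the components of each chain. Applying the identity once per chain gives
$$
|D(\theta/t)|\le t^{-\omega}B\qquad\text{for }\theta\in\mathcal A(r). \tag{5}
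$$

Now display the dependence on the budgets, and take $t=1/\max\{1,3\omega R\}$. Since $e^{1/3}-1<1/2$, Theorem 5 at budgets $tr$ gives $B(tr)\le2w(tr)\le2w(r)$. Inequality (5) at budgets $tr$ gives $B(r)\le t^{-\omega}B(tr)$. ∎

**Remark 7 (Closed form at width one).** Let $Z_i=\mathbb E[Y\mid X_{F_i}]$, and let $m_i$ be a conditional median of $Z_i$ given $X_{\mathrm{PA}(i)}$. If $\omega=1$, then
$$
B=\sum_{i\in\mathcal K}r_i\,\mathbb E|Z_i-m_i| .
$$
Indeed, $\mathbb E[Y\theta_i]=\mathbb E[(Z_i-m_i)\theta_i]$. This is maximised by $\theta_i=r_i\operatorname{sign}(Z_i-m_i)$, with the value on ties chosen to make the conditional mean zero. The sharp endpoints lie within $(e^R-1)B$ of $Q_s\pm B$.

## 5. Provable Certificates and Their Limits

### 5.1 The classification

Fix a reduced diagram $(\mathcal G,\mathcal K,y)$. An *instance* consists of finite state spaces, rational source tables, a rational function $\phi$ on the states of $y$, and rational budgets $r_i\in[0,1]$. Running time is measured in the size of the instance. Since the diagram is fixed, all source expectations can be computed in polynomial time.

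**Theorem 8 (Classification).** For every fixed reduced diagram of screening width $\omega\ge1$, the following hold for the instances just described.

1. If $\omega=1$, the sharp interval is computable in polynomial time. So is a certificate for $\rho$ within a factor $8e^{R}\max\{1,3R\}$.
2. If $\omega\le2$, a certificate for $w$ within a factor $16e^{2R}\max\{1,6R\}^2$ is computable in polynomial time.
3. If $\omega\ge2$, it is NP-hard to approximate $w$ within some constant factor greater than one. It is NP-hard to approximate $\rho$ within any constant factor.
4. If $\omega\ge3$, it is NP-hard to approximate $w$ within any constant factor.

The hardness statements hold for any fixed positive rational budgets on an antichain of size two (part 3) or three (part 4), with all other budgets zero.

Since $R\le|\mathcal K|$, the factors in parts 1 and 2 are constants for each diagram. For $R\le1$ they are bounded by absolute constants. Assuming $\mathrm P\ne\mathrm{NP}$, what can be achieved in polynomial time is as follows.

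| Screening width | Query-level error $w$ | Model-level error $\rho$ |
|---|---|---|
| $1$ | exact | constant factor |
| $2$ | constant factor, not exact | no constant factor |
| $\ge3$ | no constant factor | no constant factor |

By (1), the last column also applies to the optimal worst-case error of a transport map.

### 5.2 Certificates at width one and two

The exact algorithm below is the backward induction of Lauritzen and Nilsson (2001). We include its short proof in our notation.

**Proof of Theorem 8, parts 1 and 2.**

*The sharp interval at width one.* List the shifted nodes as $j_1\prec\dots\prec j_m$. For $t=m,\dots,1$, define
$$
Z_t=\mathbb E\Big[Y\prod_{t'>t}(1+\theta^\star_{j_{t'}})\ \Big|\ X_{F_{j_t}}\Big],
$$
with value zero on null configurations. For each parent value $p$, choose $\theta^\star_{j_t}(\cdot,p)$ to maximise $\sum_xP_{j_t}(x\mid p)\,\theta_{j_t}(x,p)\,Z_t(x,p)$ under the constraints of Definition 1. This is a linear program.

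Suppose that $\theta$ agrees with $\theta^\star$ at $j_{t+1},\dots,j_m$. By Lemma 4,
$$
Q(\theta)=\mathbb E\big[g\,(1+\theta_{j_t})Z_t\big],\qquad
g=\mathbb E\Big[\prod_{t'<t}(1+\theta_{j_{t'}})\ \Big|\ X_{\mathrm{PA}(j_t)}\Big]\ge0 .
$$
Replacing $\theta_{j_t}$ by $\theta^\star_{j_t}$ therefore cannot decrease $Q$. By backward induction, $\theta^\star$ attains the upper endpoint. The same procedure applied to $-Y$ gives the lower endpoint, and this also proves part 2 when $\omega=1$.

*The query-level certificate at width two.* For a table $h_i(x_{F_i})$ with entries in $[-1,1]$, put
$$
\theta_i(h)(x_i,p)=r_i\Big(h_i(x_i,p)-\sum_xP_i(x\mid p)\,h_i(x,p)\Big).
$$
Every admissible shift has this form, and $\theta(h)/2$ is always admissible. By (5), $B\le\max_h|D(\theta(h))|\le4B$.

Collect the entries of $h$ belonging to the two chains into vectors $\alpha$ and $\beta$. Then
$$
D(\theta(h))=(1,\alpha)^\top M\,(1,\beta),
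$$
where each entry of $M$ is a source expectation involving $Y$ and at most two families. The norm $\|M\|_{\infty\to1}$ is attained at sign vectors. Up to an overall sign, their first coordinates may be taken to be one. Hence $B\le\|M\|_{\infty\to1}\le4B$.

By (F3), we can compute $\hat B\in[B,8B]$. Corollary 6 shows that $\bar w=(1+\lambda)\hat B$ satisfies
$$
w\le\bar w\le16e^{2R}\max\{1,6R\}^2\,w .
$$

*The model-level certificate at width one.* Let $w_f,D_f,B_f$ be the quantities associated with $Y=f(X_y)$. Then $2\rho=\max_{|f|\le1}w_f$. Put $B^\star=\max_{|f|\le1}B_f$.

At width one, $D_f(\theta(h))$ is bilinear in $(f,h)$, and its $\infty\to1$ norm lies in $[B^\star,2B^\star]$. By (F3), we can compute $\hat B\in[B^\star,4B^\star]$. Applying Corollary 6 to every $f$ shows that $\bar\rho=(1+\lambda)\hat B/2$ is a certificate within the stated factor. ∎

### 5.3 Every antichain is universal

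For $\Psi:[n]^k\to[-1,1]$, define
$$
\|\Psi\|_1=\mathbb E_q|\Psi(q)|,\qquad
\|\Psi\|_\square=\max_{g_1,\dots,g_k:[n]\to[-1,1]}\mathbb E_q\Big[\Psi(q)\prod_{i=1}^kg_i(q_i)\Big],
$$
where $q$ is uniform on $[n]^k$. The second quantity is the value of a game in which player $i$ sees only $q_i$.

**Theorem 9 (Embedding).** Fix a reduced diagram, an antichain $A$ of size $k\ge2$, and $\varepsilon>0$. For every sufficiently large power of two $n$ and every $\Psi:[n]^k\to[-1,1]$, there is a finite source model with $|Y|\le1$ and $Q_s=0$ with the following properties. For all budgets vanishing outside $A$:

1. $|\Delta_T(\theta)|\le\varepsilon\|\Psi\|_1$ for every $T\subsetneq A$ and every admissible $\theta$;
2. $r^A\|\Psi\|_\square\le w\le r^A\|\Psi\|_\square+\varepsilon\|\Psi\|_1$.

For $k=2$, both statements hold with $\varepsilon=0$. For rational $\Psi$, the instance can be built in polynomial time.

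In this source, the parents of $y$ determine independent uniform pairs $(q_i,s_i)\in[n]\times\{\pm1\}$, one for each $i\in A$, and $Y=\Psi(q)\prod_is_i$. The mechanisms other than that of $y$ do not depend on $\Psi$.

The difficulty is that the families in $A$ can overlap, and all directed paths from one of them to $y$ may pass through another. We give each ordered pair $(i,j)$ a channel from $i$ to $y$ that $F_j$ cannot read, and split the input of $i$ across these channels. The full proof is in Appendix A.

Taking $\Psi\equiv1$ shows that the order of the expansion in Theorem 5 is optimal, without any complexity assumption.

**Corollary 10 (No lower order suffices).** Let $\omega\ge2$. Fix positive budgets on an antichain $A$ of size $\omega$ and zero budgets elsewhere. For every $\varepsilon>0$, there is a finite source with $|Y|\le1$ such that $w\ge r^A$, while $|\Delta_T(\theta)|\le\varepsilon$ for all admissible $\theta$ and all $T$ with $|T|<\omega$.

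**Proof of Theorem 8, parts 3 and 4.** Arrays are padded with zeros so that $n$ is a sufficiently large power of two.

*Query-level error for $\omega\ge2$.* Apply Theorem 9 to an antichain of size two and a matrix $\Psi$, rescaled to have entries in $[-1,1]$. Then $w=r^An^{-2}\|\Psi\|_{\infty\to1}$, and (F3) gives the claim.

*A hard trilinear problem.* For a system as in (F4), let $p(x)$ be the average of $\pm x_ax_bx_c$ over its equations, with the prescribed signs. This is a homogeneous multilinear cubic. In the first case of (F4), its maximum is at least $1-2\eta$. In the second, oddness and multilinearity give $|p|\le2\eta$ on $[-1,1]^n$.

Let $\Psi$ be the symmetric coefficient array of $p$, so that $\|\Psi\|_1\le n^{-3}$. With independent uniform signs $\xi_1,\xi_2,\xi_3$, polarisation gives
$$
\sum_{a,b,c}\Psi(a,b,c)\,x_ax'_bx''_c=\frac16\,\mathbb E_\xi\big[\xi_1\xi_2\xi_3\;p(\xi_1x+\xi_2x'+\xi_3x'')\big].
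$$
In the second case, the right side is at most $(27/6)\cdot2\eta$ for $x,x',x''\in[-1,1]^n$. It is therefore NP-hard to distinguish
$$
\|\Psi\|_\square\ge(1-2\eta)n^{-3}\qquad\text{from}\qquad\|\Psi\|_\square\le9\eta\,n^{-3}. \tag{6}
$$

*Query-level error for $\omega\ge3$.* Apply Theorem 9 to an antichain of size three, with $\varepsilon=\eta r^A$. The two cases of (6) give $w\ge(1-2\eta)r^An^{-3}$ and $w\le10\eta\,r^An^{-3}$. Their ratio is unbounded as $\eta\to0$.

*Model-level error for $\omega\ge2$.* Use the source of Theorem 9 for an antichain $\{1,2\}$, changing only the mechanism of $y$. The node $y$ draws a uniform $q_3\in[n]$ and a sign $\tau$ with conditional mean $\Psi(q_1,q_2,q_3)$. It outputs $X_y=(q_3,s_1s_2\tau)$.

Write a test function with $|f|\le1$ as $f(q_3,s)=f_0(q_3)+sf_1(q_3)$. Then $|f_1|\le1$, and every such $f_1$ occurs. Given the parents of $y$, the mean of $f(X_y)$ is a constant plus $s_1s_2\Psi_f(q_1,q_2)$, where
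$$
\Psi_f(q_1,q_2)=\mathbb E_{q_3}\big[\Psi(q_1,q_2,q_3)f_1(q_3)\big].
$$
The exact case of Theorem 9 gives $w_f=r_1r_2\|\Psi_f\|_\square$. Maximising over $f$ yields $2\rho=r_1r_2\|\Psi\|_\square$, and (6) completes the proof. ∎

The last step explains the gap between the two columns of the table. A model-level certificate must hold for every test function, and the test function acts as one more player.

**Remark 11 (Positivity).** The hardness results persist for strictly positive sources. Replace each row $P_v$ by $P'_v=(1-\gamma)P_v+\gamma U_v$, where $U_v$ is uniform and $0<\gamma\le1/2$.

If $\theta_v$ is admissible for $P_v$, then $(1-\gamma)P_v\theta_v/P'_v$ is admissible for $P'_v$. Conversely, if $\theta_v$ is admissible for $P'_v$, its $P_v$-mean $\mu$ satisfies $|\mu|\le2\gamma r_v$, and $(\theta_v-\mu)/(1+2\gamma)$ is admissible for $P_v$. In both cases the target rows differ by $O(\gamma)$ in total variation. For $|Y|\le1$, both errors thus change by $O(|V|\gamma)$, and a $\gamma$ with polynomially many bits preserves the gaps.

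## 6. Guidelines for Practitioners

**Compute the width first.** It depends only on the diagram, the intervention and the outcome. At width one, the sharp interval is available for finite models, and Remark 7 gives an accurate closed form for small total budgets on general state spaces. At width two, the semidefinite certificate needs only source expectations over pairs of families.

**Test antichains jointly.** Theorem 5 shows which interactions have to be examined. Corollary 10 shows that perturbing fewer than $\omega$ mechanisms at a time can miss almost all of the transport error, however small the budgets are. In the opening example, pairwise checks are not enough if the three responses are parallel mediators.

**Certify the query of interest.** At width two, deriving query intervals from the model-level error $\rho$ replaces a problem with a constant-factor algorithm by one that has none, unless P = NP.

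## 7. Conclusion

The selection diagram decides more than whether a query can be transported exactly. For a known source and likelihood-ratio budgets, its screening width determines the order of interaction that governs the transport error. For finite models it also determines whether the sharp interval is tractable, tractable up to a constant factor, or NP-hard to approximate.

**Limitations.** The source model is taken as known, including its latent part, and constraints from target observations are not imposed. Our ambiguity sets differ from the coefficient sets of Felekis et al. (2026), since changing a Gaussian coefficient generally produces an unbounded likelihood ratio. The hardness results are worst-case statements with growing state spaces and node-specific budgets. The model-level classification concerns total variation on a single outcome node.

**Future work.** We do not know whether the classification is unchanged when all shifted nodes must share one budget. It also remains to classify the model-level error for several outcome nodes, and the sharp interval when the target observational law is added as a constraint.

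## References

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.

A. Asiaee, S. Pal, C. Beck and J. D. Huling. Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595, 2026.

L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 1992.

E. Bareinboim and J. Pearl. A general algorithm for deciding transportability of experimental results. *Journal of Causal Inference*, 2013.

A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

F. G. Cozman. Credal networks. *Artificial Intelligence*, 2000.

R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 1950.

Y. Felekis, P. Giampouras, F. M. Zennaro and T. Damoulas. Generalised transportability via causal abstractions. arXiv:2608.15645, 2026.

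D. Frauen, V. Melnychuk and S. Feuerriegel. Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*, 2023.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.

K. Jalaldoust, A. Bellot and E. Bareinboim. Partial transportability for domain generalization. *NeurIPS*, 2024.

D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior*, 2003.

A. Kumar, R. Meka and A. Sahai. Leakage-resilient secret sharing against colluding parties. *FOCS*, 2019.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.

S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 2001.

D. D. Mauá, C. P. de Campos, A. Benavoli and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research*, 2014.

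J. Pearl and E. Bareinboim. External validity: from do-calculus to transportability across populations. *Statistical Science*, 2014.

J. Renault, L. Renou and T. Tomala. Secure message transmission on directed networks. *Games and Economic Behavior*, 2014.

Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 2006.

N. Thams, M. Oberst and D. Sontag. Evaluating robustness to dataset shift via parametric robustness sets. *NeurIPS*, 2022.

J. N. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Transactions on Automatic Control*, 1985.

## Appendix A. Proof of the embedding theorem

The construction borrows two ideas. One-time pads along a path that need not be directed are used in secure message transmission (Renault et al., 2014). Splitting a secret so that no product of partial views correlates with it is the basis of leakage-resilient secret sharing (Kumar et al., 2019), and rests on the discrepancy argument of Babai et al. (1992). We prove the versions we need.

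### A.1 Private channels

The state of each node other than $y$ will be a tuple of *registers*. Each register is computed from the node's private noise and its parents' registers.

**Lemma 12.** Let $i,j$ be distinct nodes of an antichain. Let $m$ be a private noise variable of $i$ with values in a finite abelian group. Using additional independent noise, one can assign registers so that:

1. $m$ can be read from the registers in $F_i$, and also from those in $\mathrm{PA}(y)$;
2. for some uniform random vector $e$ independent of $m$, every register is a function of $(m,e)$, and every register in $F_j$ is a function of $e$ alone.

**Proof.** Neither $i$ nor $j$ is $y$, since $y$ would screen the other. By (2), there is a simple path from $\sigma_i$ to $y$ with no non-collider in $F_j$. Let $v_1,\dots,v_t$ be its colliders, in order. They cut the path into segments $0,\dots,t$.

Segment $0$ is directed away from $\sigma_i$. Its interior nodes hold $p_0=m$. Each segment $\nu\ge1$ has arrows pointing into both of its ends; for the last segment this uses that $y$ is a sink. It therefore has an interior node from which it is directed outwards. That node draws a uniform pad $p_\nu$, and the other interior nodes copy it.

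The collider $v_\nu$ stores $e_\nu=p_{\nu-1}-p_\nu$. It reads these two values from its parents, except that it uses its own noise $m$ for $p_0$ when $v_\nu=i$. Each $e_\nu$ is then copied along a directed path to a parent of $y$.

The parents of $y$ hold $p_t$ and all the $e_\nu$, so they determine $m=p_t+\sum_\nu e_\nu$. The node $i$ either holds $m$, or holds $m-p_1$ and has a parent holding $p_1$. This proves the first claim.

For fixed $m$, the map from $(p_1,\dots,p_t)$ to $e$ is a bijection. Hence $e$ is uniform and independent of $m$, and $(m,e)$ determines every register. Only non-colliders of the path hold a value $p_\nu$, and none of them lies in $F_j$. ∎

### A.2 A discrepancy bound

Let $\mathbb F$ be the field with $2n$ elements, and put $d=k-1$ and $N=2^d$. For $a=(a^1,\dots,a^d)\in(\mathbb F^N)^d$, define
$$
\Gamma(a)=\sum_{\ell=1}^N\prod_{j=1}^da^j_\ell,\qquad \delta=\Big(\frac{d-1}{|\mathbb F|}\Big)^2 .
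$$
A *cylinder product* is a function $\prod_{j=1}^dg_j(a)$, where $|g_j|\le1$ and $g_j$ does not depend on $a^j$. Let $\mathcal C$ be the convex hull of these functions. It contains $1$ and is closed under products and changes of sign.

**Lemma 13.** For uniform $a$, every $g\in\mathcal C$ and every $x\in\mathbb F$,
$$
\Big|\mathbb E_a\Big[\Big(\mathbf 1\{\Gamma(a)=x\}-\frac1{|\mathbb F|}\Big)g(a)\Big]\Big|\le\delta .
$$

**Proof.** By Fourier inversion and convexity, it suffices to show $|\mathbb E[\chi(\Gamma)g]|\le\delta$ for a nontrivial additive character $\chi$ and a cylinder product $g$.

Apply the Cauchy–Schwarz inequality $d-1$ times. The $j$th application duplicates $a^j$ and removes all copies of $g_j$. The remaining copies of $g_d$ do not depend on $a^d$. With $\tilde a^j$ denoting the duplicates, this gives
$$
|\mathbb E[\chi(\Gamma)g]|^{2^{d-1}}\le
\mathbb E\,\Big|\mathbb E_{a^d}\,\chi\Big(\sum_\ell a^d_\ell\prod_{j<d}(a^j_\ell-\tilde a^j_\ell)\Big)\Big| .
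$$
The inner expectation is one if all $N$ products vanish, and zero otherwise. They all vanish with probability at most $((d-1)/|\mathbb F|)^N$. Taking roots proves the claim. ∎

### A.3 Proof of Theorem 9

**Construction.** Identify $A$ with $[k]$, and identify $\mathbb F$ as a set with $[n]\times\{\pm1\}$. Each node $i\in A$ draws independent uniform private variables
$$
z_i\in\mathbb F,\qquad a_i=(a_i^j)_{j\in A\setminus\{i\}}\in(\mathbb F^N)^{d}.
$$
It stores $z_i$, which is copied along a directed path to a parent of $y$. For each $j\ne i$, it sends $a_i^j$ through a separate channel given by Lemma 12 for the pair $(i,j)$. Nodes without registers are constant. Put
$$
u_i=(q_i,s_i)=z_i+\Gamma(a_i),\qquad \psi(u)=\Psi(q)\prod_is_i .
$$
The node $y$ decodes $u=(u_1,\dots,u_k)$ from its parents and outputs it. We take $\phi=\psi$.

The $u_i$ are independent and uniform, so $Q_s=0$. Each node has a bounded number of registers, each with at most $(2n)^N$ values. The instance can therefore be built in polynomial time.

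Let $e$ collect the vectors of Lemma 12 from all channels. The channels use independent pads, so $e$ is independent of $(z,a)$. Every variable is a function of $(z,a,e)$, and in these coordinates
$$
X_{F_j}\text{ does not depend on }a_i^j\text{ for any }i\ne j. \tag{7}
$$

**The lower bound.** The pair $(q_i,s_i)$ can be read from $X_{F_i}$. It is uniform given any parent value, because $z_i$ is fresh uniform noise. Hence $\theta_i=r_is_ig_i(q_i)$ is admissible whenever $|g_i|\le1$. For this shift,
$$
Q(\theta)=r^A\,\mathbb E_q\Big[\Psi(q)\prod_ig_i(q_i)\Big],
$$
and so $w\ge r^A\|\Psi\|_\square$.

**Proper subsets.** Let $T\subsetneq A$ and choose $i\in A\setminus T$. Fix all coordinates of $(z,a,e)$ except $a_i$. By (7), $\prod_{j\in T}\theta_j$ is a cylinder product in $a_i$. Since $\sum_{v\in\mathbb F}\psi(v,u_{-i})=0$,
$$
\psi(u)=\sum_{v\in\mathbb F}\psi(v,u_{-i})\Big(\mathbf 1\{z_i+\Gamma(a_i)=v\}-\frac1{|\mathbb F|}\Big).
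$$
Applying Lemma 13 and averaging over the fixed coordinates gives
$$
|\Delta_T(\theta)|\le|\mathbb F|\,\delta\,\|\Psi\|_1 . \tag{8}
$$

**The case $k=2$.** Here $\delta=0$, so only $\Delta_A$ remains. Condition on $(z_1,z_2,e)$. By (7), $\theta_1$ then depends only on $a_1$, and $\theta_2$ only on $a_2$. These vectors are independent, and each $u_i$ is still uniform. The conditional mean of $s_i\theta_i$ given $q_i$ is bounded by $r_i$. Hence $|\Delta_A(\theta)|\le r^A\|\Psi\|_\square$, which proves the exact statement.

**The top term for general $k$.** We remove the shares one player at a time. For $t=0,\dots,k$, define a game with the following independent uniform inputs:

- for $j\le t$, the input is $u_j$ itself;
- for $j>t$, the input is $(z_j,a_j)$, and $u_j=z_j+\Gamma(a_j)$.

Player $i$ chooses a function $g_i$ with values in $[-1,1]$. It may depend on everything except its *hidden variables*, which are $u_j$ for $j\le t$ and $a_j^i$ for $j>t$, in both cases with $j\ne i$. Let $\mathrm{val}_t$ be the maximum of $\mathbb E[\psi(u)\prod_ig_i]$.

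Conditioning on $e$ and using (7) gives $|\Delta_A(\theta)|\le r^A\,\mathrm{val}_0$. Averaging over the signs $s_i$ gives $\mathrm{val}_k=\|\Psi\|_\square$.

Fix $\gamma\in(0,1]$. By the Weierstrass theorem, there is a polynomial $h$ with $\big|h(x)-|x|\big|\le\gamma$ on $[-1,1]$. Let $H$ be the sum of the absolute values of its coefficients. We claim that, for $1\le t\le k$,
$$
\mathrm{val}_{t-1}\le\mathrm{val}_t+\big(2\gamma+(H+1)|\mathbb F|\delta\big)\|\Psi\|_1 . \tag{9}
$$

Take optimal strategies in game $t-1$. Let $\beta$ denote the variables hidden from player $t$, and let $\zeta$ denote all other variables apart from $(z_t,a_t)$. Then $u_{-t}$ is a function of $(\beta,\zeta)$. For $v\in\mathbb F$, put
$$
x_v(\zeta,z_t,a_t)=\mathbb E_\beta\Big[\psi(v,u_{-t})\prod_{j\ne t}g_j\Big],\qquad
W_v(\zeta)=\mathbb E_\beta|\psi(v,u_{-t})| .
$$
Write $J_v=\mathbf 1\{z_t+\Gamma(a_t)=v\}$. Since $g_t$ does not depend on $\beta$,
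$$
\mathrm{val}_{t-1}\le\sum_v\mathbb E\big[J_v|x_v|\big]. \tag{10}
$$

For fixed $(z_t,a_t)$, the functions $g_j$ with $j\ne t$ are valid strategies in game $t$. Player $t$ may answer there with the sign of $x_{u_t}$. Averaging over $(z_t,a_t)$ gives
$$
\frac1{|\mathbb F|}\sum_v\mathbb E|x_v|\le\mathrm{val}_t . \tag{11}
$$

It remains to compare the two sums. Fix $(\zeta,z_t,v)$. If $W_v=0$, then $x_v=0$. Otherwise $x_v/W_v$ belongs to $\mathcal C$ as a function of $a_t$, because $g_j$ does not depend on $a_t^j$. All its powers belong to $\mathcal C$ as well. Lemma 13 with $g=1$ gives $\mathbb E_{a_t}\big|J_v-1/|\mathbb F|\big|\le2/|\mathbb F|+\delta$. Replacing $|x_v|$ by $W_v\,h(x_v/W_v)$ and applying Lemma 13 to each power, we obtain
$$
\Big|\mathbb E_{a_t}\Big[\Big(J_v-\frac1{|\mathbb F|}\Big)|x_v|\Big]\Big|
\le W_v\Big(H\delta+\frac{2\gamma}{|\mathbb F|}+\gamma\delta\Big).
$$
Now $\sum_v\mathbb E\,W_v=|\mathbb F|\,\|\Psi\|_1$. Summing over $v$, averaging, and using (10) and (11) proves (9).

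**Conclusion.** Combining (8) and (9),
$$
w\le r^A\|\Psi\|_\square+\Big(2k\gamma+\big(k(H+1)+2^k\big)|\mathbb F|\delta\Big)\|\Psi\|_1 .
$$
Choose $\gamma=\min\{1,\varepsilon/(4k)\}$, which fixes $H$ independently of $n$. Since $|\mathbb F|\delta\le k^2/(2n)$, the coefficient of $\|\Psi\|_1$ is at most $\varepsilon$ for all sufficiently large $n$. Together with the lower bound and (8), this proves both statements of Theorem 9. ∎
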